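# Partially exchangeable realizations of partition structures

Claude

*Autonomous unpublished manuscript*

**Summary.** By Kingman's theorem, a sampling consistent sequence of laws for class sizes belongs to exactly one exchangeable random partition of the positive integers. This paper asks whether it belongs to exactly one partially exchangeable partition. In general it does not. For $0\le\alpha<1$ and $\theta>-\alpha$, the Poisson–Dirichlet $(\alpha,\theta)$ frequencies can be put in an order which is a non-random function of their values, so that the resulting partially exchangeable partition obeys the two-parameter sampling formula on every finite set of integers. Its law is singular with respect to every exchangeable law. By contrast, every partially exchangeable partition is determined by the joint laws of its class sizes at all pairs of sample sizes. For finitely many distinct positive frequencies, with a continuous positive density on a compact connected smooth manifold, uniqueness holds iff the manifold is a point or an arc.

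*Mathematics Subject Classification:* 60G09, 60C05

## 1 Introduction

Let $\Pi$ be a random partition of $\mathbb N=\{1,2,\dots\}$, and let $[n]=\{1,\dots,n\}$. For a finite set $A\subset\mathbb N$, let $\pi_A$ be the unordered collection of class sizes of the restriction of $\Pi$ to $A$, and write $\pi_n=\pi_{[n]}$. A sequence $(\mathsf P_n)$ of laws on partitions of $n$ is a *partition structure* if deleting one of the $n$ objects uniformly at random carries $\mathsf P_n$ to $\mathsf P_{n-1}$. Kingman [7] showed that there is then an exchangeable $\Pi$, unique in distribution, such that $\pi_n$ has law $\mathsf P_n$ for all $n$.

Pitman [9] introduced a larger class. A partition $\Pi$ is *partially exchangeable* (PE) if the probability that its restriction to $[n]$ is a given partition is a function $p(n_1,\dots,n_k)$ of the class sizes listed in order of their least elements. The function $p$ is the *PEPF* of $\Pi$, and it is symmetric iff $\Pi$ is exchangeable.

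According to [9, Theorem 6 and Corollary 7], the classes of a PE partition have limiting frequencies $P_1,P_2,\dots$ in order of appearance. These may have any joint law with $P_i\ge0$ and $\sum_iP_i\le1$. Given $(P_i)$, each successive integer joins an existing class $i$ with probability $P_i$, and otherwise starts a new class. Thus

$$p(n_1,\dots,n_k)=\int\prod_{i=1}^kx_i^{n_i-1}\,G_k(dx),\tag{1}$$

where

$$G_k(dx)=\mathbb P\big((P_1,\dots,P_k)\in dx\big)\prod_{i<k}(1-x_1-\dots-x_i).$$

In particular, changing the measure by a density which is a function of $(P_i)$ preserves partial exchangeability. So does conditioning on such a function.

Let $Z=(Z_1\ge Z_2\ge\cdots)$ be the ranked frequencies. If they sum to one, exchangeability amounts to $(P_i)$ being a size-biased random permutation of $Z$, while partial exchangeability allows any order. The order affects the law of $\pi_n$. For instance, $\pi_n$ has a single part with probability $\mathbb EP_1^{n-1}$. This suggests comparing the theorems of Kingman and Pitman.

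**Question 1** *If $\Pi$ is PE and the laws of the $\pi_n$ form a partition structure, must $\Pi$ be exchangeable?*

**Question 2** *If not, how far from size-biased can the order of the frequencies be?*

**Question 3** *What information about unordered class sizes does determine a PE partition?*

Section 2 states the answers. Section 3 shows that divergence-free vector fields on the space of frequencies generate changes of order which leave the law of each $\pi_A$ unchanged. In Sect. 4 such changes are used to remove all the randomness from the size-biased order of the Poisson–Dirichlet frequencies. Section 5 treats uniqueness.

## 2 Results

**Definition 4** *A PE partition* **realizes** *the partition structure $(\mathsf P_n)$ if $\pi_n$ has law $\mathsf P_n$ for all $n$. It* **strongly realizes** *$(\mathsf P_n)$ if $\pi_A$ has law $\mathsf P_{\#A}$ for every finite non-empty $A\subset\mathbb N$. A partition structure is* **rigid** *if every PE partition which realizes it is exchangeable.*

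For $0\le\alpha<1$ and $\theta>-\alpha$, the $(\alpha,\theta)$ partition of [9, Proposition 9] is the exchangeable partition with

$$P_i=(1-W_1)\cdots(1-W_{i-1})W_i,\tag{2}$$

where the $W_i$ are independent and $W_i$ is beta$(1-\alpha,\theta+i\alpha)$. The law of its ranked frequencies is the Poisson–Dirichlet distribution $\mathrm{PD}(\alpha,\theta)$ of [11]. Its partition structure gives probability

$$n!\,\frac{(\theta+\alpha)\cdots(\theta+(k-1)\alpha)}{(\theta+1)_{n-1}}\prod_{j=1}^n\Big(\frac{(1-\alpha)_{j-1}}{j!}\Big)^{m_j}\frac1{m_j!}\tag{3}$$

to the partition of $n$ with $m_j$ parts of size $j$ and $k$ parts in all. Here $(x)_j$ is the rising factorial. For $\alpha=0$ this is Ewens' sampling formula. The following theorem, proved in Sect. 4, is the main result.

**Theorem 5** *Let $0\le\alpha<1$ and $\theta>-\alpha$, and let $Z$ have law $\mathrm{PD}(\alpha,\theta)$. There is a Borel map $z\mapsto\sigma_z$, from ranked sequences to permutations of $\mathbb N$, such that the PE partition $\Pi$ with frequencies*

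$$P_i=Z_{\sigma_Z(i)},\qquad i=1,2,\dots,$$

*strongly realizes the partition structure (3). The law of $\Pi$ is singular with respect to the law of every exchangeable partition. The map can be chosen so that the PEPF of $\Pi$ is arbitrarily close to that of the $(\alpha,\theta)$ partition at any given finite set of arguments.*

This answers Questions 1 and 2. The order of appearance can be completely determined by the set of frequencies, while every finite sample obeys (3). The next theorem answers Question 3.

**Theorem 6** *Let $\Pi$ and $\Pi'$ be PE partitions of $\mathbb N$. They have the same distribution under either of the following conditions:*

(i) *$\pi_n\overset d=\pi'_n$ for all $n$, and the frequencies of $\Pi$ lie almost surely in a fixed countable set;*

(ii) *$(\pi_m,\pi_n)\overset d=(\pi'_m,\pi'_n)$ for all $m<n$.*

By (i), every extreme partition structure is rigid, and so is every countable mixture of them. Part (ii) gives the strengthening of Kingman's consistency condition that Question 1 requires.

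**Corollary 7** *A PE partition is exchangeable iff, for all $m<n$, the conditional law of $\pi_m$ given $\pi_n$ is that obtained by deleting $n-m$ of the $n$ objects uniformly at random.*

Indeed, exchangeable partitions have this property. Conversely, the property makes the laws of the $\pi_n$ a partition structure, and Theorem 6(ii) then applies to $\Pi$ and the exchangeable realization of that structure. No bound can be imposed on $n-m$:

**Proposition 8** *Let $0\le\alpha<1$, $\theta>-\alpha$ and $d\in\mathbb N$. There is a non-exchangeable PE partition such that, for every $n$, the vector $(\pi_n,\dots,\pi_{n+d})$ has the same law as for the $(\alpha,\theta)$ partition.*

So even the prediction rule of the Chinese restaurant process, if required only conditionally on the current unordered class sizes, does not force a PE partition to be exchangeable.

For smoothly distributed frequencies of finitely many classes, rigidity is a matter of topology.

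**Theorem 9** *Let $K$ be a compact connected smooth submanifold, with or without boundary, of*

$$\{x\in\mathbb R^m:\ x_1>\dots>x_m>0,\ x_1+\dots+x_m=1\}.$$

*Consider a partition structure whose ranked frequencies have a continuous, strictly positive density with respect to the volume measure of $K$. It is rigid iff $K$ is a point or an arc. In all other cases it has a non-exchangeable strong realization.*

For example, let three frequencies be uniformly distributed on a small circle around $(\frac12,\frac13,\frac16)$. The resulting structure is not rigid. It becomes rigid if an open piece of the circle is removed, however short.

The remaining members of the two-parameter family have $\alpha<0$ and $\theta=-m\alpha$, and arise by sampling from a symmetric Dirichlet distribution on $m$ points.

**Corollary 10** *The $(\alpha,\theta)$ partition structure is rigid iff $\alpha<0$ and $\theta\in\{-\alpha,-2\alpha\}$.*

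The closest earlier results concern the restricted partitions themselves, rather than their class sizes. Pitman and Yakubovich [10] proved that a PE partition whose law is invariant under shifts is exchangeable. Kallenberg [6, Corollary 7.41] proved that a random partition of $\mathbb N$ is exchangeable if all its subsequences have the same law. Gnedin [5] showed that the analogues for partitions of $[n]$ first fail at $n=5$. Theorem 5 shows that, once the invariance is asked only of class sizes, both theorems fail on $\mathbb N$, even if their hypotheses are combined.

Nacu [8] proved that a PE partition is determined by the law of the whole process counting its classes, hence by the law of the whole process $(\pi_n)$. Theorems 5 and 6 show that the two-dimensional marginals of $(\pi_n)$ suffice and that the one-dimensional marginals do not. Evans and Zhou [4] studied a different problem of the same kind, the recovery of an exchangeable sequence from the laws of its partial sums. There too the general answer is negative, with positive results for certain countable mixtures.

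Removing randomization subject to finitely many linear constraints is classical [3]. Theorem 5 involves infinitely many. Its proof borrows a scheme from the theory of differential inclusions, in which localized oscillations are combined with Baire's theorem; see Cellina [1] and De Lellis and Székelyhidi [2]. The proof gives no formula for $\sigma_z$. A criterion for the rigidity of an arbitrary partition structure is not obtained here.

## 3 Perturbations of the size-biased order

The first lemma shows that all realizations of a partition structure have the same law of ranked frequencies.

**Lemma 11** *For any PE partition, the ranked parts of $\pi_n$, divided by $n$, converge almost surely to $Z$.*

*Proof.* Let $N_{in}$ be the number of elements of the $i$th class in $[n]$. Then $N_{in}/n\to P_i$ for each $i$, and $N_{in}=0$ for $i>n$. Given the frequencies, $N_{in}-1$ is stochastically at most binomial$(n,P_i)$. Hoeffding's inequality and the Borel–Cantelli lemma give $\sup_i(N_{in}/n-P_i)^+\to0$. Since $P_i\to0$, it follows that $\sup_i|N_{in}/n-P_i|\to0$. Ranking is a contraction for this norm. □

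The constructions rest on an elementary identity. Let $\xi_1,\dots,\xi_r$ be independent, with a common strictly positive distribution $y$ on a finite set $J$. Let $f$ be a symmetric function, and regard $\Phi(y)=\mathbb Ef(\xi_1,\dots,\xi_r)$ as a homogeneous polynomial in $y$. If $v\in\mathbb R^J$ has sum zero, then

$$\mathbb E\,\frac{v_{\xi_1}}{y_{\xi_1}}=0,\qquad \mathbb E\Big[\frac{v_{\xi_1}}{y_{\xi_1}}f(\xi_1,\dots,\xi_r)\Big]=\frac1r\,v\cdot\nabla\Phi(y).\tag{4}$$

The second formula follows from the product rule, since the $r$ terms are equal by symmetry. Thus biasing one observation acts on counts as a directional derivative.

For the rest of this section and in Sect. 4, fix $0\le\alpha<1$ and $\theta>-\alpha$, and let $\mu=\mathrm{PD}(\alpha,\theta)$. Under $\mathbb P$, let $Z$ have law $\mu$, and given $Z$ let $X_1,X_2,\dots$ be independent with $\mathbb P(X_n=i\mid Z)=Z_i$. The ties among the $X_n$ define the $(\alpha,\theta)$ partition. Let $I_1,I_2,\dots$ be the distinct values of $(X_n)$ in order of appearance, so that $P_j=Z_{I_j}$. The $Z_i$ are almost surely positive and distinct, with sum one. Hence $(Z,I)$ and $(P_j)$ are functions of each other.

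A *word* is a finite sequence $w=(w_1,\dots,w_l)$ of distinct positive integers, with length $|w|=l\ge0$. Put

$$E_w=\{(I_1,\dots,I_l)=w\},\qquad R_w=1-\sum_{i\in w}Z_i,\qquad s_w=\mathbb P(E_w\mid Z).$$

Then $s_\emptyset=1$ and $s_{wj}=s_wZ_j/R_w$.

For $L\ge1$ introduce the coordinates

$$x_i=Z_i\ \ (1\le i\le L),\qquad x_0=1-\sum_{i=1}^Lx_i,\qquad Q=(Z_{L+i}/x_0)_{i\ge1},\qquad q=Q_1.$$

Let $S_L$ be the open simplex of vectors $x=(x_0,\dots,x_L)$, with Lebesgue measure $dx$. The pair $(x,q)$ ranges over the open set

$$O_L=\{(x,q)\in S_L\times(0,1):\ x_1>\dots>x_L>x_0q\}.$$

The following is a form of the known joint law of the largest frequencies (compare [11]).

**Lemma 12** *The law of $(x,Q)$ is $\rho(x)\,1\{(x,Q_1)\in O_L\}\,dx\ \mathrm{PD}(\alpha,\theta+L\alpha)(dQ)$, where for a constant $C$*

$$\rho(x)=C\,x_0^{\theta+L\alpha-1}\prod_{i=1}^Lx_i^{-1-\alpha}.$$

*Proof.* By (2), the vector $(P_1,\dots,P_L)$ has density

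$$C\,x_0^{\theta+L\alpha-1}\prod_{i=1}^L\frac{x_i^{-\alpha}}{1-x_1-\dots-x_{i-1}}.$$

It is independent of the ranked and normalized remaining frequencies, whose law is $\mathrm{PD}(\alpha,\theta+L\alpha)$. Restrict to the event $E_{(1,\dots,L)}$ and divide by its conditional probability $s_{(1,\dots,L)}$. □

Define the *coarse label* of $i\in\mathbb N$ to be $i$ if $i\le L$, and $0$ otherwise. For a word $w$ with letters in $[L]$, a *$w$-field* is a smooth, compactly supported map $v:O_L\to\mathbb R^{L+1}$ such that $\sum_{i=0}^Lv_i=0$ and $v_i=0$ for $i\in w$. It is tangent to $S_L$, and $\operatorname{div}v$ denotes its divergence in $S_L$ for fixed $q$. Associate with $v$ the bounded random variable

$$h_v=1(E_w)\,\frac{R_w\,v_j(x,q)}{\rho(x)\,x_j},\qquad j=\text{the coarse label of }I_{|w|+1}.\tag{5}$$

**Lemma 13** *For every $w$-field $v$, $\mathbb E(h_v\mid Z)=0$. If $\operatorname{div}v=0$, then $\mathbb E[h_vf(\pi_A)]=0$ for every finite $A$ and every function $f$.*

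*Proof.* Let $Y$ be the sequence obtained from $(X_n)$ by replacing each value outside $w$ by a star. The event $E_w$ is determined by $Y$, and on this event the first star hides $I_{|w|+1}$. Put $J=\{0,\dots,L\}\setminus w$. Given $(Y,Z)$, the coarse labels under the stars are independent with distribution $y=(x_j/R_w)_{j\in J}$. The first assertion follows from (4).

Let $r$ be the number of stars in $A$. Given $Y$, $Z$ and all the coarse labels, the expectation of $f(\pi_A)$ is a symmetric function of the $r$ coarse labels under these stars. This function depends on $(Y,Q)$ but not on $x$. If the first star is outside $A$, then $\mathbb E[h_vf(\pi_A)\mid Y,Z]=0$. Otherwise (4) gives

$$\mathbb E[h_vf(\pi_A)\mid Y,Z]=\frac{1(E_w)}{r\rho(x)}\ v\cdot(\nabla\Phi)(y),\tag{6}$$

where the polynomial $\Phi$ depends only on $(Y,Q)$.

Now condition on $Y$, $Q$ and $(x_i)_{i\in w}$. The law of $Y$ given $Z$ depends only on $(x_i)_{i\in w}$. So by Lemma 12, the remaining coordinates have density proportional to $\rho$ on the corresponding slice of $O_L$. On this slice $R_w$ is constant, and $v$ is tangent, divergence-free and compactly supported. The density cancels the factor $1/\rho$ in (6). What remains is a multiple of the integral of $v$ against a gradient, which vanishes. □

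*Proof of Proposition 8.* Take $L=3(d+1)$ and split $[L]$ into triples $T_0,\dots,T_d$. Choose open intervals $B_1,\dots,B_L$ such that $x_1>\dots>x_L>x_0>0$ whenever $x_i\in B_i$ for all $i\in[L]$. For each $r$, let $\psi_r$ be a non-zero smooth function of the three variables indexed by $T_r$, with compact support in $\prod_{i\in T_r}B_i$. With derivatives taken in these three variables, put

$$v^r=(\partial_2\psi_r-\partial_3\psi_r,\ \partial_3\psi_r-\partial_1\psi_r,\ \partial_1\psi_r-\partial_2\psi_r),$$

and index its components by $T_r$. This field is non-zero, and has sum zero and divergence zero. Let

$$h_r=\frac{v^r_i}{x_i}\prod_{j\in T_r}x_j^{1+\alpha},$$

where $i$ is the first member of $T_r$ to occur in $(X_n)$. For small $\varepsilon>0$, the variable $H=1+\varepsilon\prod_rh_r$ is a positive function of $(P_i)$, and is not almost surely $1$. It suffices to show that

$$\mathbb E\Big[f(\pi_n,\dots,\pi_{n+d})\prod_rh_r\Big]=0\quad\text{for all }n\text{ and }f.\tag{7}$$

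For then $H\,d\mathbb P$ defines a PE partition with the required marginals. Its law differs from that of the $(\alpha,\theta)$ partition, so by Kingman's uniqueness it is not exchangeable.

Condition on the sequence obtained from $(X_n)$ by merging each triple into one symbol. Some triple $T_r$ does not occur in the $d$ places $n+1,\dots,n+d$. Condition further on all the $X_m$ with values outside $T_r$, on $Q$, and on the $x_j$ with $j\notin T_r$. The other factors of the product in (7) are now fixed. The vector $(\pi_n,\dots,\pi_{n+d})$ is a symmetric function of the values from $T_r$ that occur in $[n]$.

The three remaining coordinates have a fixed sum, and density proportional to $\prod_{j\in T_r}x_j^{-1-\alpha}$ on a slice of $O_L$. If the other factors are non-zero, the choice of the $B_i$ ensures that $v^r$ is compactly supported in this slice. As in Lemma 13, (4) and an integration by parts show that the conditional expectation in (7) is zero. □

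## 4 Proof of Theorem 5

Call $H$ *admissible* if it is bounded below by a positive constant and

$$H=1+h_{v_1}+\dots+h_{v_r}$$

for finitely many divergence-free fields, possibly with different $L$ and $w$. By Lemma 13, $H\,d\mathbb P$ is a probability measure under which $Z$ has law $\mu$ and $\Pi$ is a strong realization of (3). The conditional law of the order under this measure is described by the family

$$\kappa_u=\mathbb E[H\,1(E_u)\mid Z],$$

indexed by words $u$. For any family $\kappa$ of non-negative functions of $Z$, put

$$V_k(\kappa)=\sum_{|u|=k}\int\kappa_u^2\,d\mu .$$

If $\kappa_\emptyset=1$ and $\sum_j\kappa_{uj}\le\kappa_u$ for all $u$, then $1\ge V_1\ge V_2\ge\cdots$. In that case $V_k=1$ iff, for $\mu$-almost every $z$, one word of length $k$ has $\kappa_u(z)=1$.

The next lemma brings $V_k$ close to $1$ by a weakly small change of $\kappa$. The idea is to let the first $k$ classes be chosen by a rapidly oscillating function of the ratio of two small frequencies. The fields which express this choice preserve that ratio, so only a small correction is needed to make them divergence-free.

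**Lemma 14** *Let $H$ be admissible, with family $\kappa$, and let $k\ge1$ and $\varepsilon>0$. There are admissible $H_N$, with families $\kappa^N$, such that $\kappa^N_u\to\kappa_u$ weakly in $L^2(\mu)$ for every word $u$, and*

$$\liminf_{N\to\infty}V_k(\kappa^N)>1-\varepsilon .$$

*Proof.* Since $V_k$ is non-increasing in $k$, it may be assumed that $k$ exceeds the lengths of all the words used in $H$. Choose $M\ge k$ larger than all the values of $L$ used in $H$. Let $U$ be the set of words of length $k$ with letters in $[M]$, and let $\bar\kappa=\sum_{u\in U}\kappa_u$. Take $M$ so large that $\int\bar\kappa^2d\mu>1-\varepsilon$.

From now on use the coordinates $(x,q)$ with $L=M+2$. For $u\in U$, formula (5) shows that $H$ coincides on $E_u$ with a smooth positive function $H_u$ of $x$. So $\kappa_u=s_uH_u$ is smooth and positive on $O_L$. Choose a smooth $\chi$ with compact support in $O_L$, and then $\delta>0$, such that

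$$0\le\chi\le\max\chi<1,\qquad(1-2\delta\,\#U)\int\chi^2\bar\kappa^2\,d\mu>1-\varepsilon.\tag{8}$$

*The oscillation.* For each $x$, divide the circle $\mathbb R/\mathbb Z$ into consecutive arcs of lengths $\kappa_u/\bar\kappa$, starting at $0$ and following a fixed ordering of $U$. Let $g_u(x,y)$ be the indicator of arc $u$, convolved in $y$ with a smooth probability density supported in $[-\delta,\delta]$. The $g_u$ are smooth in $(x,y)$ and non-negative, and they satisfy

$$\sum_{u\in U}g_u=1,\qquad\int_0^1g_u\,dy=\frac{\kappa_u}{\bar\kappa},\qquad\int_0^1\sum_{u\in U}g_u^2\,dy\ge1-2\delta\,\#U.\tag{9}$$

Put

$$f_u(x,q,y)=\chi\,(\bar\kappa g_u-\kappa_u),\qquad F_u(x,q,y)=\int_0^yf_u(x,q,y')\,dy'.$$

Then $\sum_uf_u=0$. Each $f_u$ has mean zero in $y$, so $F_u$ is smooth and periodic in $y$. These functions will be evaluated at $y=Nt$, where

$$t=\frac{x_{M+1}}{x_{M+1}+x_{M+2}}.$$

*The fields.* Let $e_0,\dots,e_L$ be the unit vectors. For a word $w$ with letters in $[M]$, and $j\in[M]\setminus w$, let

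$$a_{w,j}(x)=e_j-\sum_{i\in\{0,\dots,L\}\setminus w}\frac{x_i}{R_w}\,e_i .$$

This vector has sum zero and vanishes on $w$. Its last two components are proportional to $(x_{M+1},x_{M+2})$, so

$$a_{w,j}\cdot\nabla t=0.\tag{10}$$

Let $b=e_{M+1}-e_{M+2}$, and note that $\partial_bt=(x_{M+1}+x_{M+2})^{-1}$. For each word $w$ of length $l<k$ with letters in $[M]$, define

$$\Psi_w=\frac{(x_{M+1}+x_{M+2})\,\rho}{N\,s_w}\sum_uF_u(x,q,Nt)\,a_{w,u_{l+1}},\qquad v_w=\partial_b\Psi_w-b\operatorname{div}\Psi_w,$$

where the sum is over the $u\in U$ which begin with $w$. Then $v_w$ is a $w$-field supported in the support of $\chi$. Since $b$ is constant, $\operatorname{div}v_w=0$.

When $\Psi_w$ is differentiated, every term is $O(1/N)$ except those in which the derivative falls on $Nt$. By (10), those terms vanish in $\operatorname{div}\Psi_w$. Hence, uniformly,

$$v_w=\frac{\rho}{s_w}\sum_uf_u(x,q,Nt)\,a_{w,u_{l+1}}+O(1/N).\tag{11}$$

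Substituting the vector $\rho\,a_{w,j}/s_w$ for $v$ in (5) gives

$$\frac{1(E_{wj})}{s_{wj}}-\frac{1(E_w)}{s_w}.$$

For fixed $u$, these differences telescope over the initial segments $w$ of $u$, with sum $1(E_u)/s_u-1$. Since $\sum_uf_u=0$, it follows from (11) that

$$H_N:=H+\sum_wh_{v_w}=H+\sum_{u\in U}f_u(x,q,Nt)\,\frac{1(E_u)}{s_u}+O(1/N),\tag{12}$$

with a uniform error term.

*Verification.* On $E_u$, for $u\in U$, the right side of (12) is

$$(1-\chi)H_u+\chi\bar\kappa\,g_u(x,Nt)/s_u+O(1/N).$$

Off these events it is $H+O(1/N)$. As $\max\chi<1$, the variable $H_N$ is admissible for all large $N$.

Let $F(x,q,y)$ be smooth, periodic in $y$, and compactly supported in $(x,q)$. Then

$$F(x,q,Nt)\longrightarrow\int_0^1F(x,q,y)\,dy\quad\text{weakly in }L^2(\mu).\tag{13}$$

To see this, expand $F$ in a uniformly convergent Fourier series in $y$ and apply the Riemann–Lebesgue lemma. That lemma applies because $t$ has an absolutely continuous law, by Lemma 12.

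For any word $u'$, (12) gives

$$\kappa^N_{u'}-\kappa_{u'}=\sum_{u\in U}f_u(x,q,Nt)\,\mathbb P(E_{u'}\mid E_u,Z)+O(1/N),$$

which tends weakly to zero by (13). Finally, for $u\in U$,

$$\kappa_u^N\ge\chi\bar\kappa\,g_u(x,Nt)-O(1/N).$$

The bound on $V_k(\kappa^N)$ now follows from (13), (9) and (8). □

Give the set $\{\phi\in L^2(\mu):0\le\phi\le1\}$ its weak topology, in which it is compact and metrizable. Take the product of copies of this set, one for each word, and let $\mathcal X$ be the closure in this product of the families arising from admissible $H$. Then $\mathcal X$ is compact and metrizable. Every $\kappa\in\mathcal X$ satisfies $\kappa_\emptyset=1$ and $\sum_j\kappa_{uj}\le\kappa_u$, because the inequality for each finite partial sum passes to weak limits.

Each $V_k$ is lower semicontinuous. So the set $\{\kappa\in\mathcal X:V_k(\kappa)>1-1/k\}$ is open, and by Lemma 14 it is dense. By Baire's theorem, the intersection $\mathcal D$ of these sets is dense in $\mathcal X$. If $\kappa\in\mathcal D$, then $V_k(\kappa)=1$ for all $k$, by monotonicity. Thus for $\mu$-almost every $z$ there is exactly one word of each length with $\kappa_u(z)=1$, and these words extend one another. They define an injection $\sigma_z:\mathbb N\to\mathbb N$ which is a Borel function of $z$.

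Let $\Pi$ be the PE partition with frequencies $Z_{\sigma_Z(i)}$. By (1), its PEPF is

$$p(n_1,\dots,n_k)=\sum_{|u|=k}\int\kappa_u(z)\prod_{i=1}^kz_{u_i}^{n_i-1}\prod_{i<k}(1-z_{u_1}-\dots-z_{u_i})\ \mu(dz).\tag{14}$$

The same formula gives the PEPF associated with an admissible family. Each term of (14) is continuous on $\mathcal X$ and bounded by $\int\kappa_u\,d\mu$. These bounds are also continuous, and they sum to one both on $\mathcal D$ and on admissible families. By Scheffé's lemma, (14) is therefore continuous on the union of these two sets.

For finite $A$, each probability in the law of $\pi_A$ is a finite sum of values of $p$. Approximating $\kappa$ by admissible families shows that $\Pi$ strongly realizes (3). Lemma 11 then shows that the frequencies of $\Pi$ sum to one, so $\sigma_Z$ is almost surely onto. On the exceptional null set, take $\sigma_z$ to be the identity. The last assertion of the theorem follows by taking $\kappa\in\mathcal D$ close to the family $(s_u)$, which corresponds to $H=1$.

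It remains to prove singularity. If $z$ has distinct positive terms with sum one, let $\ell(z)$ be the probability that a size-biased ordering of $z$ is exactly $\sigma_z$. Under $\mathbb P$, the conditional probability given $Z$ of the order that actually occurs is $\prod_iW_i$. This product vanishes almost surely, since the $W_i$ are independent with means at most $(1-\alpha)/(1+\theta)<1$. So for $\mu$-almost every $z$ no single order has positive probability, and $\ell(z)=0$.

Consider the event that the ranked frequencies are distinct, positive and of sum one, that $\ell(Z)=0$, and that the frequencies appear in the order $\sigma_Z$. It has probability one for $\Pi$. It has probability zero for any exchangeable partition, whose order given such a $Z$ is size-biased. □

## 5 Uniqueness

The following lemma expresses what the laws of the $\pi_n$ reveal about the measures $G_k$ in (1).

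**Lemma 15** *Let $\Pi$ and $\Pi'$ be PE, with $\pi_n\overset d=\pi_n'$ for all $n$. Fix $k$ and put $g=G_k-G_k'$. For every bounded symmetric Borel function $f$ on $[0,1]^k$,*

$$\int g(dx)\int_{1>a_1>\dots>a_k>0}f(a_1x_1,\dots,a_kx_k)\,da=0.\tag{15}$$

*Proof.* By [9, (20)], the number of partitions of $[n]$ with class sizes $n_1,\dots,n_k$ in order of appearance is $n!/\prod_i(n_i-1)!$ times

$$\prod_{i=1}^k\frac1{n_i+\dots+n_k}=\int_{1>a_1>\dots>a_k>0}\prod_ia_i^{n_i-1}\,da.\tag{16}$$

Multiply by (1) and sum over the rearrangements of $(n_1,\dots,n_k)$. The result is the probability that $\pi_n$ has these parts. This proves (15) for symmetrized monomials. The general case follows, since a finite signed measure on $[0,1]^k$ is determined by its moments. □

For a permutation $\tau$ of $[k]$, write $x_\tau=(x_{\tau(1)},\dots,x_{\tau(k)})$.

*Proof of Theorem 6.* (i) By Lemma 11, the frequencies of $\Pi'$ also lie in a fixed countable set. So for each $k$ the measure $g$ is purely atomic. By (1), it suffices to show that $g=0$.

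For $a\in(0,1)^k$ with distinct coordinates, let $\gamma(x,a)=g(\{x_\tau\})$, where $\tau$ is the permutation which makes $a_\tau$ decreasing. For symmetrized monomials, (15) reads

$$\sum_xc_x(n)\prod_ix_i^{n_i-1}=0,\qquad c_x(n)=\int_{(0,1)^k}\gamma(x,a)\prod_ia_i^{n_i-1}\,da,\tag{17}$$

for all $n=(n_1,\dots,n_k)\in\mathbb N^k$.

Suppose $g\ne0$. Let $r$ be the least number of zero coordinates in an atom of $g$, and put $j=k-r$. In (17), take $n_i\ge2$ for $i\le j$ and $n_i=1$ for $i>j$. Then only points $x=(y,0,\dots,0)$ with $y\in(0,1]^j$ contribute.

By (16), each $c_x$ is a linear combination of finitely many fixed rational functions of $n$, with coefficients $g(\{x_\tau\})$. Multiply (17) by a common denominator, and put $\nu_i=n_i-2$. The result is

$$\sum_yB_y(\nu)\,y^\nu=0\qquad\text{for all }\nu\in\{0,1,\dots\}^j,$$

where the polynomials $B_y$ have bounded degree and coefficients absolutely summable in $y$. With $D=(y_1\partial_1,\dots,y_j\partial_j)$, this says that

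$$\sum_y\big(B_y(D)\phi\big)(y)=0$$

for every monomial $\phi$. By polynomial approximation of $\phi$ and its derivatives, the same holds for every smooth $\phi$.

Suppose the $B_y$ are not all zero, and let their maximal degree $d$ be attained at $y^0$. Take $\phi(y)=\varepsilon^d\psi((y-y^0)/\varepsilon)$, with $\psi$ smooth and compactly supported, and let $\varepsilon\to0$. By dominated convergence, only the degree $d$ part of $B_{y^0}$ survives. As $\psi$ is arbitrary and $y^0$ has positive coordinates, that part is zero, which is a contradiction.

So $c_x(n)=0$ for all the $x$ and $n$ under consideration. By uniqueness of moments,

$$\int\gamma(x,a)\,da_{j+1}\cdots da_k=0\qquad\text{for almost all }(a_1,\dots,a_j).$$

On the region $1>a_1>\dots>a_j>0$, the left side equals

$$\sum_{r_0+\dots+r_j=r}g\big(\{(0^{r_0},y_1,0^{r_1},\dots,y_j,0^{r_j})\}\big)\,\frac{r!}{r_0!\cdots r_j!}\,(1-a_1)^{r_0}(a_1-a_2)^{r_1}\cdots a_j^{r_j},$$

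where $0^s$ denotes a string of $s$ zeros. The Bernstein polynomials in this sum are linearly independent. Hence $g$ has no atom with exactly $r$ zeros, contrary to the choice of $r$.

(ii) Let $n\to\infty$. Lemma 11 gives $(\pi_m,Z)\overset d=(\pi'_m,Z')$ for every $m$. Thus, for almost every $z$, the conditional laws of $\pi_m$ given $Z=z$ and of $\pi'_m$ given $Z'=z$ agree for all $m$. Under these conditionings both partitions are PE, with frequencies in the countable set $\{0,z_1,z_2,\dots\}$. Apply (i) and integrate over $z$. □

*Proof of Theorem 9.* Suppose first that $K$ is neither a point nor an arc. Then it is a closed curve or has dimension at least two. In either case it carries a non-zero smooth tangent field $u$ of divergence zero, supported away from its boundary. On a closed curve take the unit tangent. In higher dimension take a rotated gradient in two coordinates of a chart, divided by the local volume density.

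Let $v$ be $u$ divided by the density of $Z$. Given $Z=x$, let $X_1,X_2,\dots$ be independent, where $X_1$ has distribution $x+\varepsilon v(x)$ and the others have distribution $x$. For small $\varepsilon>0$ this changes the exchangeable law by the positive non-constant density $1+\varepsilon v_{I_1}(Z)/Z_{I_1}$, which is a function of $(P_i)$. So the resulting partition is PE.

By (4), the change in $\mathbb Ef(\pi_A)$ is zero if $1\notin A$. Otherwise it is a multiple of $\int_Ku\cdot\nabla\Phi\,d\mathrm{vol}=0$. The partition is therefore a strong realization, different from the exchangeable one.

If $K$ is a point, rigidity follows from Theorem 6(i). Suppose now that $K$ is an arc. Let $\Pi$ be a PE realization and $\Pi'$ the exchangeable one. Almost surely $\Pi$ has at most $m$ classes, and by Lemma 11 it has $m$ positive frequencies. So $(P_1,\dots,P_m)$ is a rearrangement of a point of $K$, and its law is determined by $G_m$. It must be shown that $g=G_m-G'_m$ vanishes.

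Define signed measures on $K$ by $g_\tau(B)=g(\{x_\tau:x\in B\})$. Then (15) becomes

$$\sum_\tau\int_Kg_\tau(dx)\int_{1>a_{\tau(1)}>\dots>a_{\tau(m)}>0}f(a_1x_1,\dots,a_mx_m)\,da=0.$$

Substitute $a_ix_i=x_i-sb_i$, where $s>0$ and $b$ is a probability vector. Up to a constant, $da=s^{m-1}\,ds\,db/\prod_ix_i$.

Let $s_0>0$ be smaller than all coordinates, and all differences of consecutive coordinates, of points of $K$. For $s<s_0$, the vector $b$ ranges over the whole open simplex and $x-sb$ is decreasing. Take

$$f(y)=\psi\Big(1-\sum_iy_i\Big)\,\phi\Big(y^\downarrow\Big/\sum_iy_i\Big),$$

where $y^\downarrow$ is the decreasing rearrangement of $y$, the function $\phi$ is continuous, and $\psi$ is any continuous function supported in $(0,s_0)$. With $\eta=s/(1-s)$ it follows that

$$\int\phi\big(x+\eta(x-b)\big)\,\Gamma(dx,db)=0\qquad\text{for all small }\eta>0,\tag{18}$$

where

$$\Gamma(dx,db)=\sum_\tau1\Big\{\frac{b_{\tau(1)}}{x_{\tau(1)}}<\dots<\frac{b_{\tau(m)}}{x_{\tau(m)}}\Big\}\,\frac{g_\tau(dx)\,db}{\prod_ix_i}.$$

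For each $x$, the regions in this sum are disjoint and have positive volume. So if $g\neq0$ then $\Gamma\ne0$. In that case, by uniqueness of moments, one of the symmetric tensor valued measures

$$T_j(dx)=\int_b(x-b)^{\otimes j}\,\Gamma(dx,db),\qquad j=0,1,\dots,$$

is non-zero. Take the least such $j$. Taylor expansion of (18) gives

$$\int_K\nabla^j\phi\cdot T_j(dx)=0\qquad\text{for all }\phi\in C^j(\mathbb R^m).\tag{19}$$

On an arc, however, $\nabla^j\phi$ can be any continuous field of symmetric $j$-tensors. To check this, parametrize $K$ by arc length as $c(t)$, and let $A_j(t)$ be such a field. Define successively

$$A_{i-1}(t)=\int_0^tA_i(t')\cdot c'(t')\,dt',\qquad i=j,\dots,1,$$

and consider the Taylor remainders

$$\Delta_i(s,t)=A_i(t)-\sum_{l=0}^{j-i}\frac1{l!}\,A_{i+l}(s)\cdot\big(c(t)-c(s)\big)^{\otimes l}.$$

They vanish at $t=s$, and satisfy $\partial_t\Delta_i=\Delta_{i+1}\cdot c'(t)$ for $i<j$. Also $\Delta_j\to0$ uniformly as $|t-s|\to0$. Hence $\Delta_i=o(|t-s|^{j-i})$ uniformly. On an embedded arc, $|t-s|$ is comparable to $|c(t)-c(s)|$. These are the hypotheses of Whitney's extension theorem [12], which provides $\phi\in C^j(\mathbb R^m)$ with $\nabla^i\phi=A_i$ on $K$ for all $i\le j$.

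So (19) forces $T_j=0$. This contradiction shows that $g=0$. □

*Proof of Corollary 10.* For $\alpha\ge0$, apply Theorem 5. For $\alpha<0$ and $\theta=-m\alpha$ with $m\ge3$, the ranked frequencies have a smooth positive density on a simplex of dimension $m-1\ge2$. The first part of the proof of Theorem 9 then applies, with $u$ supported in a small ball in its interior. For $m\le2$, any realization has at most two classes, with frequencies $P_1$ and $1-P_1$. Its law is determined by the moments $\mathbb EP_1^{n-1}$, which are the probabilities that $\pi_n$ has one part. □

## References

1. Cellina, A.: On the differential inclusion $x'\in[-1,+1]$. Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur. **69**, 1–6 (1980)
2. De Lellis, C., Székelyhidi, L.: The Euler equations as a differential inclusion. Ann. Math. **170**, 1417–1436 (2009)
3. Dvoretzky, A., Wald, A., Wolfowitz, J.: Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. Ann. Math. Stat. **22**, 1–21 (1951)
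4. Evans, S.N., Zhou, X.: Identifiability of exchangeable sequences with identically distributed partial sums. Electron. Commun. Probab. **4**, 9–13 (1999)
5. Gnedin, A.: Symmetries of random partitions. Preprint, arXiv:2606.22533 (2026)
6. Kallenberg, O.: Probabilistic symmetries and invariance principles. New York: Springer 2005
7. Kingman, J.F.C.: The representation of partition structures. J. London Math. Soc. **18**, 374–380 (1978)
8. Nacu, Ş.: Increments of random partitions. Combin. Probab. Comput. **15**, 589–595 (2006)
9. Pitman, J.: Exchangeable and partially exchangeable random partitions. Probab. Theory Relat. Fields **102**, 145–158 (1995)
10. Pitman, J., Yakubovich, Y.: An ergodic theorem for partially exchangeable random partitions. Electron. Commun. Probab. **22** (2017), arXiv:1707.00313
11. Pitman, J., Yor, M.: The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. Ann. Probab. **25**, 855–900 (1997)
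12. Whitney, H.: Analytic extensions of differentiable functions defined in closed sets. Trans. Am. Math. Soc. **36**, 63–89 (1934)
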